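# Adversarial Combinatorial Semi-bandits with Hidden Graph Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner selects $S$ of $K$ arms per round, and each selected arm reveals the rewards of its out-neighbors in a feedback graph with independence number at most $\alpha$. When the graphs are adversarial and never disclosed, these side observations are known to be worthless for $S=1$. We show that multiple plays remove this obstruction, and we determine the optimal regret up to universal constants. With $\beta=\min\{\alpha,S\}$, $S\le K/2$, and a horizon $T$ at least polynomial in $K$, it is
$$\Theta\Big(S\sqrt{T\log(K/S)}+\sqrt{\beta KT\log(eS/\beta)}\Big).$$
Up to logarithms, the regret therefore stays flat as $S$ grows from $\alpha$ to $\sqrt{\alpha K}$, and it equals the full-information regret beyond that point. The algorithm rests on an unbiased estimator that uses no observation probabilities. The lower bound matches moments in random tournament-like graphs. We also show that the gain disappears if the learner is not told which play produced which observation. Finally, we characterize the regret within $O(\sqrt{\log K})$ for every matroid with two disjoint bases.

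## 1 Introduction

In a combinatorial semi-bandit, the learner chooses at each time $t\in[T]$ a decision $v^t$ from a set
$$\mathcal A_0\subseteq\mathcal A=\{v\in\{0,1\}^K:\|v\|_1=S\}$$
and earns $\langle v^t,r^t\rangle$, where $r^t\in[0,1]^K$. The regret of a policy $\pi$ is
$$\mathsf R(\pi)=\max_{u\in\mathcal A_0}\sum_{t=1}^T\langle u-v^t,r^t\rangle .$$
Wen (2025) added side observations to this problem through directed feedback graphs $G_t$. On the full decision set $\mathcal A$, independence number $\alpha$ lowers the optimal regret from $\sqrt{KST}$ to $\widetilde\Theta(S\sqrt T+\sqrt{\alpha ST})$.

That algorithm divides each observation by the total weight of the arms that could have revealed it. It therefore needs the edges leaving arms that were *not* played, and these are often unavailable. A click on one product may settle a user's interest in its substitutes, while the absence of a click settles nothing. The graph then depends on the user and on the rewards, and the learner sees only the neighborhoods of the products displayed.

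We study this *hidden graph feedback*. An adversary fixes in advance the rewards $r^t$ and directed graphs $G_t$. Each graph has all self-loops and independence number at most $\alpha$. After committing to the whole decision $v^t$, the learner receives only the lists
$$\{(a,r^t_a):a\in N^t_{\rm out}(b)\},\qquad\text{one for each } b\in v^t .$$
We write $\mathsf R^*(\mathcal A_0)=\inf_\pi\sup_{\{r^t,G_t\}}\mathbb E[\mathsf R(\pi)]$ and $\mathsf R^*=\mathsf R^*(\mathcal A)$.

For $S=1$, Cohen, Hazan and Koren (2016) proved that $\mathsf R^*=\Omega(\sqrt{KT})$ already for $\alpha=9$, so the side observations may as well be discarded. We ask whether a learner with several plays can use them, and how much they are worth.

### 1.1 Related work

Without side observations, the worst-case regret is of order $\sqrt{KST}$ (Audibert et al., 2014). With full information it is of order $S\sqrt{T\log(K/S)}$ (Koolen et al., 2010).

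Feedback graphs were introduced by Mannor and Shamir (2011), and Alon et al. (2015) classified their single-play rates. For combinatorial decisions, Kocák et al. (2014) gave a perturbed-leader algorithm, Wen (2025) found the near-optimal adversarial rate, and Wen, Han and Zhou (2025) obtained gap-dependent stochastic bounds. These algorithms all use edges leaving unplayed arms.

Positive results without the graph rely on statistical assumptions. Examples are i.i.d. rewards independent of the graphs (Cohen et al., 2016) and Erdős–Rényi graphs (Kocák et al., 2016). To our knowledge, no bound better than $O(\sqrt{KST})$ was known in our model.

Several of our tools have precedents.

- Counting what has already been seen and importance-weighting the remainder goes back to the survey estimator of Raj (1956).
- Our sampler adapts the exchange-mapping technique of Adamczyk, Sviridenko and Ward (2016) and Adamczyk and Włodarczyk (2018).
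- Our covering estimate is a weighted form of the Turán argument of Cohen et al. (2016).
- Hybrid regularizers and arm-dependent barriers appear in Bubeck et al. (2018) and Wei and Luo (2018).
- Correlating edges with rewards is the idea behind the lower bound of Cohen et al. (2016). We make it withstand many simultaneous observers by moment matching, a standard device in functional estimation (Cai and Low, 2011).

### 1.2 Our results

Throughout, $\beta=\min\{\alpha,S\}$, and $1\le S\le K/2$ except in Section 4.

| Information about $G_t$ | Minimax regret |
|---|---|
| The whole graph (Wen, 2025) | $S\sqrt T+\sqrt{\alpha ST}$ |
| **The out-neighborhood of each play** | $\boldsymbol{S\sqrt T+\sqrt{\beta KT}}$ |
| **Only the union of these neighborhoods** | $\boldsymbol{\sqrt{SKT}}$ |

*Table 1. Rates on $\mathcal A$ for large $T$, up to logarithms. The bold rows are new.*

Our contributions are:

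1. An algorithm and a matching lower bound for hidden graphs (Theorems 1.1 and 1.3).
2. A proof that knowing the source of each observation is necessary (Theorem 3.3).
3. Extensions to general capacities, matroids, all horizons and undirected graphs (Sections 4 and 5).

**Theorem 1.1.** *For every $T\ge1$,*
$$\mathsf R^*\le 8S\sqrt{T\log(K/S)}+321\sqrt{\beta KT\log(eS/\beta)} .$$

For example, with constant $\alpha$ and $S=\sqrt K$, this improves $K^{3/4}\sqrt T$ to the full-information rate $\sqrt{KT\log K}$. A variant that does not know $\alpha$ is given in Theorem 3.2.

The algorithm builds its decision one arm at a time, using the following lemma (proved in Appendix B).

**Lemma 1.2.** *Let $\mathcal A_0$ be the set of bases of a matroid of rank $S$, for instance $\mathcal A_0=\mathcal A$, and let $x\in\mathrm{Conv}(\mathcal A_0)$. One can draw arms $b_1,\dots,b_S$ that form a base, together with vectors $z^j$ determined before $b_j$ is drawn, such that:*

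1. **(Monotonicity)** $x=z^1\ge z^2\ge\dots\ge z^S\ge0$.
2. **(Mean)** *Given all earlier steps, $b_j$ has law $q^j=z^j/(S-j+1)$. Moreover, $\mathbb E[q^j]=x/S$.*

Both terms of Theorem 1.1 are necessary, including their logarithms.

**Theorem 1.3.** *There is a universal constant $C_0$ such that, for every $\alpha\ge1$ and $T\ge C_0K^4$,*
$$\mathsf R^*=\Omega\Big(S\sqrt{T\log(K/S)}+\sqrt{\beta KT\log(eS/\beta)}\Big).$$

### 1.3 Notations

We identify decisions with subsets of $[K]$. We write $N_{\rm out}(v)=\bigcup_{b\in v}N_{\rm out}(b)$ and $z(D)=\sum_{a\in D}z_a$. A set is independent in a directed graph if no edge joins two distinct members. All implicit constants are universal, and we do not optimize them.

Matroids are loopless, so every arm lies in some base. For a matroid and a real $b\in[1,S]$, let
$$\mathcal P_b=\{f\ge0:\ \|f\|_1\le b,\ f\le x\text{ for some }x\in\mathrm{Conv}(\mathcal A_0)\},\qquad \Phi_b=\max_{f\in\mathcal P_b}\sum_a\sqrt{f_a}.$$
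Let $y$ be the maximizer for $b=\beta$. On the full decision set, $y_a=\beta/K$ and $\Phi_\beta=\sqrt{\beta K}$.

## 2 Regret lower bound

This section describes the hard environments and the plan of the proof. The complete argument is in Appendix A.

We want an arm whose mean exceeds $1/2$, but whose reward looks like a fair coin whenever other arms reveal it. The following weights make this possible.

**Lemma 2.1.** *For each $K$ there are an integer $L\ge1$, a random variable $\omega\in[3/5,4/5]$, and a function $h$ with the following properties, where $B=44^L$:*
$$|h|\le B,\qquad B=K^{o(1)},\qquad \frac{B^2}{(L+1)!}\le K^{-2},$$
$$\mathbb E[h(\omega)\varphi(\omega)]=\varphi(0)\quad\text{for every polynomial $\varphi$ of degree at most }L. \tag{1}$$

**The hard environment.** Its parameters are a pool $Q\subseteq[K]$, a number of groups $d$, and, for each $a\in Q$, numbers $\rho_a\in(0,1]$, $\epsilon_a\in(0,1/(4B)]$ and $\theta_a\in\{0,1\}$. Arms with $\theta_a=1$ are called *planted*. Rounds are generated independently as follows.

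1. Each $a\in Q$ independently becomes *private* with probability $\rho_a$. It then joins one of the $d$ groups uniformly at random and draws a type $\omega_a\sim\omega$. All other arms are *public*.
2. Every arm has an edge to itself and to every public arm.
3. Independently for each pair $a\ne b$ in a common group, we add only $a\to b$ with probability $1-\omega_a$, only $b\to a$ with probability $1-\omega_b$, and both edges with probability $\omega_a+\omega_b-1$.
4. Put $\xi_a=h(\omega_a)$ if $a$ is private, and $\xi_a=0$ otherwise. Given steps 1–3, the pool rewards are independent, with $r_a\sim\mathrm{Bern}(1/2+\theta_a\epsilon_a\xi_a)$. Arms outside $Q$ have fixed rewards.

Public arms are adjacent to all arms, and any two members of a group are adjacent. The independence number is therefore always at most $d$. By (1), a pool arm $a$ has mean $1/2+\theta_a\epsilon_a\rho_a$.

A member of the group of $a$ reveals $a$ with probability $\omega_a$. Suppose $n\le L$ members are played and $k\ge1$ of them reveal $a$. The likelihood $\omega_a^k(1-\omega_a)^{n-k}$ vanishes at $\omega_a=0$, so (1) erases the bias. In effect, the learner must play $a$ itself while $a$ is private.

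With $s$ plays in the pool, we take $d=\beta$ and $\rho_a=\beta/s$. Only about $\beta$ plays per round are then informative, which gives regret $\sqrt{\beta KT}$ *whatever the value of $s\ge\beta$*. The adversary can thus spend half of the comparator's slots, lock them, and start again with the other half. There are about $\log(eS/\beta)$ such phases, and they produce the logarithm in Theorem 1.3.

## 3 An optimal algorithm

In this section, $\mathcal A_0$ is the set of bases of any matroid of rank $S$. Section 3.1 gives the estimator and the algorithm, Section 3.2 bounds the regret, and Section 3.3 shows that the feedback lists cannot be merged.

### 3.1 Following the regularized leader without the graph

Fix a round and omit its index. Let $\ell=\mathbf 1-r$, and draw $b_1,\dots,b_S$ by Lemma 1.2 with a target $x>0$. Define
$$D_j=[K]\setminus N_{\rm out}(\{b_1,\dots,b_{j-1}\}),\qquad J=\{j\in[S]:\min(j,S-j+1)\ge S/4\}.$$
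The set $D_j$ contains the arms that the first $j-1$ draws do not reveal. Note that $|J|>S/2$. Our estimator is
$$\hat\ell_a=\frac{S\,\ell_a}{|J|\,x_a}\sum_{j\in J}\Big(\mathbb 1[a\notin D_j]\,q^j_a+\mathbb 1[a\in D_j]\,\mathbb 1[b_j=a]\Big). \tag{2}$$
The draws use no feedback from the current round. Afterwards, the feedback determines every $D_j$, and the sum in (2) is zero unless $a$ was observed. So the learner can compute $\hat\ell$.

Call $a$ a *surprise* if $b_j=a\in D_j$ for some $j\in J$, and let $I_a$ be the indicator of this event. Only surprises receive large weights, and there are few of them.

**Lemma 3.1.** *For every graph with self-loops and independence number at most $\alpha$,*
$$\mathbb E[\hat\ell_a]=\ell_a,\qquad 0\le\hat\ell_a\le4+\frac{2I_a}{x_a},\qquad \mathbb E[I_a]\le x_a,\qquad \sum_a\mathbb E[I_a]\le16\beta .$$

*Proof.* For a fixed graph, $D_j$ is determined before $b_j$ is drawn. The $j$-th summand of (2) therefore has conditional mean $q^j_a$, and mean $x_a/S$. This proves unbiasedness.

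For $j\in J$, monotonicity gives $q^j_a\le4x_a/S$. Together with $|J|>S/2$, this gives the second claim. The third holds because $\sum_j\mathbb P(b_j=a)=x_a$.

For the last claim, let $\mu_j=z^j(D_j)$. By monotonicity,
$$\mu_{j+1}\le\mu_j-z^j(D_j\cap N_{\rm out}(b_j)).$$
Given the steps before $j$, the subtracted term has mean at least
$$\frac1S\sum_{a,b\in D_j:\ b\to a}z^j_az^j_b\ \ge\ \frac{\mu_j^2}{2\alpha S}$$
by Lemma C.1. Write $\bar\mu_j=\mathbb E\mu_j$. Jensen's inequality gives $\bar\mu_{j+1}\le\bar\mu_j-\bar\mu_j^2/(2\alpha S)$. Hence $1/\bar\mu_{j+1}\ge1/\bar\mu_j+1/(2\alpha S)$, with the convention $1/0=\infty$.

Since $\bar\mu_1=S$, we get $\bar\mu_j\le2\alpha S/j$. For $j\in J$ we have $j(S-j+1)\ge S^2/8$, so
$$\mathbb P(b_j\in D_j)=\frac{\bar\mu_j}{S-j+1}\le\frac{16\alpha}S .$$
Sum over $j\in J$, and note that there are never more than $S$ surprises. ∎

The two parts of the bound on $\hat\ell_a$ call for different regularizers. Entropy handles the bounded part, and a softened logarithmic barrier handles the surprises:
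$$F_t(x)=\sum_a\Big(\frac{x_a\log x_a}{\eta}-g(\lambda^t_a,x_a)\Big),\qquad g(\lambda,x)=\lambda\log\Big(1+\frac{\sqrt{Tx}}\lambda\Big).$$

> **Algorithm 1.** Set $\eta=\frac14\sqrt{\log(K/S)/T}$, and choose $\lambda^t_a$ as in Theorem 3.2. For $t=1,\dots,T$:
>
> 1. Compute $x^t=\arg\min_{x\in\mathrm{Conv}(\mathcal A_0)}\ \langle\sum_{s<t}\hat\ell^s,x\rangle+F_t(x)$.
> 2. Draw $b_1,\dots,b_S$ by Lemma 1.2 with target $x^t$, and play $v^t=\{b_1,\dots,b_S\}$.
> 3. Receive the feedback and form $\hat\ell^t$ by (2).

### 3.2 Regret upper bound

Theorem 1.1 is part (i) of the next result with $\Phi_\beta=\sqrt{\beta K}$.

**Theorem 3.2.** *Let $\mathsf R_0=8S\sqrt{T\log(K/S)}$.*

*(i) With $\Lambda=\log(eS/\beta)$ and $\lambda^t_a=\sqrt{Ty_a/\Lambda}$, Algorithm 1 satisfies*
$$\mathbb E[\mathsf R]\le\mathsf R_0+321\,\Phi_\beta\sqrt{T\Lambda}.$$

*(ii) With $\Lambda=\log(eT)$ and $\lambda^t_a=\sqrt{(1+\sum_{s<t}I^s_a)/\Lambda}$, it needs no knowledge of $\alpha$ and satisfies*
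$$\mathbb E[\mathsf R]\le\mathsf R_0+\big(K+196\,\Phi_{\bar\beta}\sqrt T\big)\sqrt\Lambda,\qquad \bar\beta=\frac1T\sum_t\min\{\alpha(G_t),S\}.$$

*Proof.* The partial derivatives of $F_t$ tend to $-\infty$ at zero, and every arm lies in a base. Hence $x^t>0$.

Let $\Psi_t$ be the objective minimized by $x^t$, with $F_{T+1}=F_T$, and let $D_{F_t}$ be the Bregman divergence of $F_t$. First-order optimality of $x^t$ gives
$$\Psi_{t+1}(x^{t+1})-\Psi_t(x^t)\ge\langle\hat\ell^t,x^{t+1}\rangle+(F_{t+1}-F_t)(x^{t+1})+D_{F_t}(x^{t+1},x^t).$$
Fix $u\in\mathcal A_0$ and sum over $t$. We have $\Psi_{T+1}(x^{T+1})\le\Psi_{T+1}(u)$, $F_T(u)\le0$, and $-\sum_ax^1_a\log x^1_a\le S\log(K/S)$. Therefore
$$\sum_t\langle\hat\ell^t,x^t-u\rangle\le\frac{S\log(K/S)}\eta+\Pi+\sum_t\Big(\langle\hat\ell^t,x^t-x^{t+1}\rangle-D_{F_t}(x^{t+1},x^t)\Big), \tag{3}$$
where
$$\Pi=\sum_ag(\lambda^1_a,x^1_a)+\sum_{t<T}\sum_a\big(g(\lambda^{t+1}_a,x^{t+1}_a)-g(\lambda^t_a,x^{t+1}_a)\big).$$

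We bound the last sum in (3) one coordinate at a time. Since $\hat\ell^t\ge0$, a coordinate with $x^{t+1}_a\ge x^t_a$ contributes at most zero. For the other coordinates we use curvature. With $w=\lambda/\sqrt{Tx}$,
$$-\partial_x^2g=\frac{\lambda(1+w/2)}{2x^2(1+w)^2}\ge\frac\lambda{4x^2(1+w)} .$$
So on $(0,x^t_a]$, the $a$-th summand of $F_t$ has second derivative at least $1/H^t_a$, where
$$H^t_a=\min\Big\{\eta x^t_a,\ 4(x^t_a)^2\Big(\frac1{\lambda^t_a}+\frac1{\sqrt{Tx^t_a}}\Big)\Big\}.$$
The coordinate thus contributes at most $H^t_a(\hat\ell^t_a)^2/2$. By Lemma 3.1, $(\hat\ell^t_a)^2\le32+8I^t_a/(x^t_a)^2$.

Given the past, $v^t$ has mean $x^t$ and $\hat\ell^t$ has mean $\ell^t$. Also $S\log(K/S)/\eta+16\eta ST=\mathsf R_0$. Taking expectations in (3) yields
$$\mathbb E[\mathsf R]\le\mathsf R_0+\mathbb E[\Pi]+16\,\mathbb E\sum_{t,a}I^t_a\Big(\frac1{\lambda^t_a}+\frac1{\sqrt{Tx^t_a}}\Big). \tag{4}$$
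Let $f^t$ be the mean of $I^t$ given the past. Lemma 3.1 shows that $f^t\le x^t$ and $f^t/16\in\mathcal P_{\min\{\alpha(G_t),S\}}$.

*Part (i).* Since $(\beta/S)x^1\in\mathcal P_\beta$, we have $\sum_a\sqrt{x^1_a}\le\Phi_\beta\sqrt{S/\beta}$. Jensen's inequality with weights $\sqrt{y_a}/\Phi_\beta$ gives
$$\Pi=\sqrt{T/\Lambda}\sum_a\sqrt{y_a}\log\Big(1+\sqrt{\Lambda x^1_a/y_a}\Big)\le\Phi_\beta\sqrt{T/\Lambda}\,\log\big(1+\sqrt{\Lambda S/\beta}\big)\le\Phi_\beta\sqrt{T\Lambda}.$$
The last step uses $\Lambda\le S/\beta$. By Lemma C.4(b) and the definition of $\Phi_\beta$,
$$\sum_a\frac{f^t_a}{\lambda^t_a}\le16\Phi_\beta\sqrt{\Lambda/T},\qquad\sum_a\frac{f^t_a}{\sqrt{Tx^t_a}}\le\sum_a\sqrt{f^t_a/T}\le\frac{4\Phi_\beta}{\sqrt T}.$$
Substituting into (4) gives the constant $1+16(16+4)=321$.

*Part (ii).* Let $M_a=\sum_tI^t_a$. For $\lambda\ge\Lambda^{-1/2}$ and $x\le1$, both $g/\lambda$ and $\partial_\lambda g$ are at most $\log(1+\sqrt{T\Lambda})\le\Lambda$. Hence
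$$\Pi\le\Lambda\sum_a\lambda^T_a\le\sqrt\Lambda\sum_a(1+\sqrt{M_a}).$$
Moreover,
$$\sum_t\frac{I^t_a}{\lambda^t_a}\le2\sqrt{\Lambda M_a},\qquad\mathbb E\sum_t\frac{I^t_a}{\sqrt{Tx^t_a}}\le\mathbb E\sum_t\sqrt{f^t_a/T}\le\sqrt{\mathbb EM_a}.$$
By convexity, $\mathbb E[M]/(16T)\in\mathcal P_{\bar\beta}$, so $\sum_a\sqrt{\mathbb EM_a}\le4\Phi_{\bar\beta}\sqrt T$. Substituting into (4) gives the constant $4(1+32+16)=196$. ∎

### 3.3 The necessity of attribution

The estimator (2) must know whether a played arm was also revealed by earlier draws. Under *pooled* feedback, the learner receives only the union $\{(a,r^t_a):a\in N^t_{\rm out}(v^t)\}$ and loses this information. Pooling makes no difference when the graph is disclosed. When the graph is hidden, it removes the entire gain.

**Theorem 3.3.** *Under pooled feedback, the minimax regret on $\mathcal A$ is $\Theta(\sqrt{KST})$ for every $\alpha\ge1$ and $T\ge C_0K^4$.*

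The upper bound is that of Audibert et al. (2014). The lower bound is proved in Appendix A.4.

## 4 Semi-bandits with general capacity

Wen (2025) also considers decisions $v\in\mathbb Z_+^K$ with $\|v\|_1=S$ and $v_a\le n_a$, for capacities $n_a\ge1$. Here $K\ge2$, and $S\le\sum_an_a$ is arbitrary.

**Corollary 4.1.** *Under hidden graph feedback, regret $8S\sqrt{T\log K}+321\sqrt{\beta KT\log(eS/\beta)}$ is achievable for all capacities.*

*Proof.* Split $x_a$ evenly among $n_a$ copies of arm $a$, and apply Lemma 1.2 to the $S$-subsets of copies. Summing $z^j$ over the copies of each arm preserves both properties in the lemma. Because of its self-loop, an arm can be a surprise at only one step. So Lemma 3.1 holds unchanged.

Run Algorithm 1 with tuning (i), $y_a=\beta/K$ and $\eta=\frac14\sqrt{\log(K)/T}$. The proof now incurs the extra term $\eta^{-1}\sum_au_a\log u_a\le\eta^{-1}S\log S$, which turns $\log(K/S)$ into $\log K$. The remaining steps hold with $\sqrt{\beta K}$ in place of $\Phi_\beta$. Indeed, both $\sum_a\sqrt{f_a}$ and $\sum_af_a/\sqrt{y_a}$ are at most $\sqrt{\beta K}$ whenever $f\ge0$ and $\|f\|_1\le\beta$. ∎

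With $n_a=S$, this describes $S$ cooperating agents who face the same rewards. The regret per agent is $\widetilde O(\sqrt T+\sqrt{\alpha KT}/S)$. Its second term decays as $1/S$, compared with $1/\sqrt S$ without side observations.

## 5 Extensions

### 5.1 When hidden graphs cannot help

Some structure on $\mathcal A_0$ is needed. Suppose that $S$ divides $K$ and that $\mathcal A_0$ consists of $K/S$ disjoint blocks, as in Wen (2025). Take the single-play instance of Theorem 1.3 with $K/S$ arms and $\alpha=1$. Replace each arm by a clique of $S$ arms with identical rewards and neighborhoods. This multiplies the regret by $S$. Hence $\mathsf R^*(\mathcal A_0)=\Omega(\sqrt{KST})$ for $T\ge C_0K^4$, even though $\alpha=1$.

### 5.2 The rate for a given matroid

For matroids, $\Phi_\beta$ is the right quantity instance by instance. The existence of two disjoint bases plays the role of the condition $S\le K/2$.

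**Theorem 5.1.** *Let $\mathcal A_0$ be the set of bases of a matroid with two disjoint bases, and let $T\ge C_0K^2$. Then*
$$\Omega\big((S+\Phi_\beta)\sqrt T\big)\le\mathsf R^*(\mathcal A_0)\le O\big((S+\Phi_\beta)\sqrt{T\log K}\big).$$

The upper bound follows from Theorem 3.2(i). The lower bound is proved in Appendix A.5.

### 5.3 Short horizons, undirected graphs, and open problems

**Theorem 5.2.** *On the full decision set, the following hold.*

*(i) For every $T\ge1$, $\mathsf R^*$ equals $S\sqrt T+\min\{\beta T,\sqrt{\beta KT}\}$ up to a factor $K^{o(1)}$.*

*(ii) If $T\ge K$ and $\alpha\ge C_0\log(KT)$, the minimax regret over undirected graphs is still at least $K^{-o(1)}\sqrt{\beta KT/\log(KT)}$.*

The proof is in Appendix A.4. We leave open the exact subpolynomial factor in (i), and the rate for undirected graphs with very small $\alpha$. We also do not treat high-probability bounds against adaptive adversaries.

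## A Proofs of the lower bounds

All environments below are drawn before play begins, so their average regret is a lower bound on the minimax regret.

On the full decision set we may assume $S\le K/40$. Otherwise
$$\sqrt{\beta K\log(eS/\beta)}\le\sqrt{KS}\le\sqrt{40}\,S,$$
and Lemma C.5 gives every lower bound claimed.

### A.1 Proof of Lemma 2.1

Let $L$ be the least positive integer with $44^{2L}/(L+1)!\le K^{-2}$. Minimality gives $(L/e)^L\le L!\le K^2\,44^{2L}$. So for any $M>1$, either $L\le44^2eM$ or $M^L\le K^2$. Taking $M=44^{2/\delta}$ shows that $B\le\max\{C_\delta,K^\delta\}$ for every $\delta>0$, with $C_\delta$ depending only on $\delta$.

Let $\omega$ be uniform on the points $t_i=3/5+i/(5L)$, $0\le i\le L$, and put
$$h(t_i)=(L+1)\prod_{j\ne i}\frac{-t_j}{t_i-t_j}.$$
Then (1) is Lagrange's interpolation formula evaluated at zero. Finally,
$$|h(t_i)|\le\frac{(L+1)(4L)^L}{i!\,(L-i)!}\le(L+1)(8e)^L\le44^L.\qquad∎$$

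### A.2 Information about one arm

Call a decision $v$ *regular* if $\sum_{a\in v\cap Q}\rho_a\le d$. Fix $a\in Q$ and the values $\theta_b$ for $b\ne a$. Let $\mathrm{kl}_a(v)=\mathrm{KL}(P_0\|P_1)$, where $P_i$ is the law of one round's feedback when $v$ is played and $\theta_a=i$.

**Lemma A.1.** *For every $v$, $\mathrm{kl}_a(v)\le4\epsilon_a^2B^2$. For regular $v$,*
$$\mathrm{kl}_a(v)\le C\epsilon_a^2\big(\iota_av_a+K^{-2}\big) \tag{5}$$
*with $\iota_a=\rho_a$. Under pooled feedback with $Q=[K]$, $d=1$ and $\rho\equiv1/S$, inequality (5) holds with $\iota_a=S^{-2}$.*

*Proof.* Let $O$ indicate that $a$ is observed. Let $W$ be any function of the round's variables other than $r_a$, such that $W$ determines $O$ and $(W,Or_a)$ determines the feedback.

The law of $W$ does not depend on $\theta_a$. Given $W$, the reward $r_a$ is Bernoulli with mean $1/2+\theta_a\epsilon_a\mathbb E[\xi_a|W]$. For $|\delta|\le1/4$ we have $\mathrm{KL}(\mathrm{Bern}(1/2)\|\mathrm{Bern}(1/2+\delta))\le4\delta^2$. Data processing therefore gives
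$$\mathrm{kl}_a(v)\le4\epsilon_a^2\,\mathbb E\big[O\cdot\mathbb E[\xi_a|W]^2\big]. \tag{6}$$

Take $W$ to consist of all public and group labels, the types and rewards of all arms other than $a$, and the out-neighborhoods of the played arms. The first claim follows from $|\xi_a|\le B$.

If $a$ is public, then $\xi_a=0$. Suppose $a$ is private, and let $n$ count the other played arms in its group. As a function of $\omega_a=t$, the likelihood of $W$ is proportional to a product $\varphi(t)$ of $n$ affine factors, one for each such arm $b$.

- If $a\notin v$, the factor is $t$ when $b\to a$, and $1-t$ otherwise.
- If $a\in v$, the factor is $1-t$, $1-\omega_b$ or $t+\omega_b-1$. An edge from $a$ to an unplayed group member $b'$ has probability $\omega_{b'}$, which does not involve $t$.

Each factor is at least $1/5$ on $[3/5,4/5]$, and has absolute value at most $1$ at zero. If $n\le L$, then (1) gives
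$$\mathbb E[\xi_a|W]=\frac{\varphi(0)}{\mathbb E\varphi(\omega)}.$$
This is at most $5^n$ in absolute value, and it is zero when $a\notin v$ and $O=1$. If $n>L$, then $|\mathbb E[\xi_a|W]|\le B\le44^n$. In all cases,
$$|\mathbb E[\xi_a|W]|\le44^n\,\mathbb 1[a\text{ private}]. \tag{7}$$

Now let $v$ be regular. Given the group of $a$, the count $n$ is a sum of independent Bernoulli variables with total mean at most one. Hence $\mathbb P(n>L)\le1/(L+1)!$, and $\mathbb E[\zeta^n]\le e^{\zeta}$ for $\zeta\ge1$. If $a\notin v$, the expectation in (6) is at most $B^2/(L+1)!\le K^{-2}$. If $a\in v$, it is $O(\rho_a)$ by (7). This proves (5).

*Pooled feedback.* The case $a\notin v$ follows by data processing, so let $a\in v$. List the played private arms in uniformly random order as $a_1,\dots,a_k$, where $k\sim\mathrm{Bin}(S,1/S)$. Let $W'$ consist of $k$, the list $(\omega_{a_i})_{i\le k}$, the set $N_{\rm out}(v)$, and all rewards except $r_a$.

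The joint law of the labels, types, edges and unplayed rewards is invariant under permutations of $v$. So if we condition on all of $W'$ except the played rewards, the tuple $(a_1,\dots,a_k)$ is uniform among tuples of distinct arms of $v$. Given the tuple, the rewards on $v\setminus\{a\}$ have likelihood $2^{-(S-1)}$ times at most $k$ factors in $[1/2,3/2]$. Bayes' rule gives
$$\mathbb P(a\text{ private}\mid W')\le3^kk/S .$$

Let $Y$ be the pooled feedback with $r_a$ deleted. It is a function of $W$, and also a function of $W'$. By (7), the tower property and Jensen's inequality,
$$\mathbb E\big[\mathbb E[\xi_a|Y]^2\big]\le\mathbb E\big[44^{2k}\,\mathbb P(a\text{ private}\mid W')^2\big]\le\frac{\mathbb E[k^2\,132^{2k}]}{S^2}=O(S^{-2}).$$
Applying (6) with $Y$ in place of $W$ finishes the proof. ∎

Now draw the $\theta_a\sim\mathrm{Bern}(p_a)$ independently, with $0<p_a\le1/2$, and run any policy for $\tau$ rounds. Let $X$ count the irregular rounds, and let $N_a$ count the regular rounds in which $a$ is played.

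**Lemma A.2.** *If (5) holds, then for a universal $C_1\ge1$,*
$$\mathbb E[N_a\mid\theta_a=1]\le2\,\mathbb EN_a+C_1\tau\epsilon_a\sqrt{\iota_a\mathbb EN_a+\tau K^{-2}+B^2\,\mathbb EX}.$$

*Proof.* Fix $\theta_b$ for $b\ne a$, and let $\mathbb E_i$ denote expectation when $\theta_a=i$. By the chain rule and Lemma A.1, the divergence between the two laws of the history is
$$O\big(\epsilon_a^2\,\mathbb E_0[\iota_aN_a+\tau K^{-2}+B^2X]\big).$$
Since $0\le N_a\le\tau$, Pinsker's inequality bounds $\mathbb E_1N_a-\mathbb E_0N_a$ by $\tau$ times the square root of this divergence. Average over the other $\theta_b$ using Jensen's inequality. Finally, $\mathbb E[Z\mid\theta_a=0]\le2\,\mathbb EZ$ for every $Z\ge0$. ∎

Set $c=1/(80C_1)$. We will use the following special case several times. Suppose that $|Q|\ge K/2$, that $\rho$, $\epsilon$, $\iota$ and $p=m/|Q|$ are constant on $Q$, and that regular decisions contain at most $s\le K/40$ pool arms. Then $\sum_a\mathbb EN_a\le s\tau$. Averaging Lemma A.2 over $Q$ shows that
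$$\epsilon^2\Big(\frac{2\iota s\tau}K+\frac\tau{K^2}+B^2\,\mathbb EX\Big)\le4c^2\quad\Longrightarrow\quad\mathbb E\sum_a\theta_aN_a\le m\tau\Big(\frac1{10}+\frac1{40}\Big)=\frac{m\tau}8. \tag{8}$$

### A.3 Proof of Theorem 1.3

The first term is given by Lemma C.5. For the second, we use $\Gamma=1+\lfloor\log_2(S/\beta)\rfloor$ phases of length $\tau=\lfloor T/\Gamma\rfloor$. Leftover rounds have zero rewards and complete graphs. Since $\Gamma B^4=O(K)$, a sufficiently large $C_0$ ensures $\tau\ge64B^4K^3$.

Let $s_i=\lfloor S/2^i\rfloor$ and $U_0=\varnothing$. Phase $i\in\{0,\dots,\Gamma-1\}$ starts with a *locked* set $U_i$ of $S-s_i$ arms, each of which has reward $1$. Write $s=s_i\ge\beta$ and $m=s_i-s_{i+1}\in[s/2,s]$. The phase runs the hard environment with fresh planted arms and
$$Q=[K]\setminus U_i,\qquad d=\beta,\qquad\rho=\frac\beta s,\qquad p=\frac m{|Q|},\qquad\epsilon=c\sqrt{\frac K{\beta\tau}}.$$
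We form $U_{i+1}$ by adding $m$ pool arms to $U_i$, including as many planted arms as possible. The comparator is a decision containing $U_\Gamma$. These choices follow fixed rules, so they depend only on the planted sets.

Consider one phase, and let $\Delta=\epsilon\rho$. Since $\epsilon\le1/(8B^2K)$, the environment is valid and $\Delta S\le1/4$. A decision is regular exactly when it contains $U_i$. Relative to the baseline $|U_i|+s/2$, the mean rewards in a round are as follows.

- The comparator gains at least $\Delta\min\{\sum_a\theta_a,m\}$. By Lemma C.3, this has expectation at least $(1-1/e)\Delta m$.
- A regular decision $v$ gains $\Delta\sum_{a\in v\cap Q}\theta_a$.
- An irregular decision gains at most $-1/2+\Delta S\le-1/4$.

Conditionally on the earlier phases, the expected regret in this phase is therefore at least
$$\frac{\mathbb EX}4+\Delta\Big((1-1/e)m\tau-\mathbb E\sum_a\theta_aN_a\Big). \tag{9}$$
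Here $\frac c2\sqrt{\beta K\tau}\le\Delta m\tau\le c\sqrt{\beta K\tau}$.

If $\mathbb EX\ge8\sqrt{\beta K\tau}$, then (9) is at least $\sqrt{\beta K\tau}$, because $\mathbb E\sum_a\theta_aN_a\le m\tau$. Otherwise $B^2\,\mathbb EX\le\beta\tau/K$, and the hypothesis of (8) holds with $\iota=\beta/s$. Then (9) is at least
$$(1-1/e-1/8)\,\Delta m\tau\ge\frac c4\sqrt{\beta K\tau}.$$
Summing over the phases gives regret $\Omega(\sqrt{\beta KT\Gamma})$, and $\Gamma\ge\frac12\log(eS/\beta)$. ∎

### A.4 Proofs of Theorems 3.3 and 5.2

We use a single phase with $Q=[K]$, $\tau=T$, $m=s=S$ and $\rho=d/S$. Every decision is regular, so $X=0$. Whenever $\epsilon\le1/(4B)$ and the hypothesis of (8) holds, Lemma C.3 and (8) give
$$\mathbb E[\mathsf R]\ge(1-1/e-1/8)\,\epsilon\rho ST\ge\epsilon dT/2. \tag{10}$$

**Theorem 3.3.** Take $d=1$, $\iota=S^{-2}$ and $\epsilon=c\sqrt{SK/T}$ in (10).

**Theorem 5.2(i).** For the lower bound, take $d=\beta$, $\iota=\rho$ and $\epsilon=\min\{c\sqrt{K/(\beta T)},1/(4B)\}$ in (10), and combine the result with Lemma C.5.

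For the upper bound, in view of Theorem 1.1 it suffices to achieve regret $\mathsf R_0+32\beta T$. Run Algorithm 1 with $g$ removed and with the surprise terms deleted from (2). The resulting estimator $\tilde\ell$ satisfies $0\le\tilde\ell_a\le4$, so the proof of (4) bounds $\sum_t\langle\tilde\ell^t,x^t-u\rangle$ by $\mathsf R_0$. Also $0\le\hat\ell_a-\tilde\ell_a\le2I_a/x_a$. By Lemma 3.1, $\mathbb E\langle\hat\ell^t-\tilde\ell^t,x^t-u\rangle\le32\beta$ in each round.

**Theorem 5.2(ii).** Replace steps 2 and 3 of the construction by the following undirected graph with self-loops. The public arms form a clique. Two members $a,b$ of a group are joined independently with probability $\omega_a\omega_b$. There are no other edges.

For $a\notin v$, the likelihood factors in Lemma A.1 become $t\omega_b$ and $1-t\omega_b$, so that case is unchanged. For $a\in v$, use $|\xi_a|\le B\,\mathbb 1[a\text{ private}]$ in (6). Thus (5) holds with $\iota=B^2\rho$. Taking $\epsilon=cB^{-1}\sqrt{K/(dT)}$ in (10) gives regret at least $c\sqrt{dKT}/(2B)$.

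The probability that some group in some round contains $k$ pairwise nonadjacent arms is at most $TK^k(16/25)^{k(k-1)/2}$. This is at most $(KT)^{-2}$ for some $k=O(\log(KT))$. Choose $d=\min\{S,\lfloor(\alpha-1)/k\rfloor\}$, so that $d\ge1$ and $d=\Omega(\beta/\log(KT))$.

Outside the exceptional event, every graph has independence number at most $1+dk\le\alpha$. The exceptional event contributes at most $1$ to the expected regret, which the bound $\Omega(S\sqrt T)$ of Lemma C.5 absorbs. ∎

### A.5 Proof of Theorem 5.1

Let $\bar x$ be as in Lemma C.4. Use one phase of length $T$, with reward $1/2$ outside the pool and
$$Q=\{a:\bar x_a\le1/20\},\qquad d=\beta,\qquad p_a=\bar x_a,\qquad\rho_a=\frac{y_a}{\bar x_a},\qquad\epsilon_a=\frac c{\sqrt{Ty_a}}.$$
Since $y_a\ge1/K$ and $T\ge KB^2$, we have $\epsilon_a\le1/(4B)$. Put $\Phi'=\sum_{a\in Q}\sqrt{y_a}$.

Both $\mathbb 1[a\in Q]\,y_a/\bar x_a$ and $\mathbb 1[a\in Q]\sqrt{y_a}/\bar x_a$ are nonincreasing functions of $\bar x_a$. Applied to the first, Lemma C.4(a) shows that every base is regular. Applied to the second, it shows that the numbers $\nu_a=\mathbb EN_a/(T\bar x_a)$ satisfy $\sum_{a\in Q}\sqrt{y_a}\,\nu_a\le\Phi'$.

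Lemma A.2 gives
$$\mathbb E[N_a\mid\theta_a=1]\le T\Big(\frac{\nu_a}{10}+\frac{\sqrt{\nu_a+1}}{80}\Big).$$
Since $p_a\epsilon_a\rho_a=c\sqrt{y_a/T}$, Jensen's inequality bounds the learner's expected gain over $ST/2$ by $c\sqrt T\Phi'/8$. By Lemma C.3, the best base gains at least $(1-1/e)c\sqrt T\Phi'$. The regret is therefore at least $c\sqrt T\Phi'/2$.

Finally, $\Phi_\beta-\Phi'\le\sum_{a\notin Q}\sqrt{\bar x_a}\le\sqrt{20}\,S$, and Lemma C.5 supplies the bound $\Omega(S\sqrt T)$. ∎

## B Sequential rounding

*Proof of Lemma 1.2.* Write $x=\sum_iw_i\mathbf 1_{A_i^1}$ as a convex combination of bases. Before step $j$, we hold sets $A_i^j$ of size $S-j+1$. Each is disjoint from $\{b_1,\dots,b_{j-1}\}$ and completes it to a base. Define $z^j=\sum_iw_i\mathbf 1_{A^j_i}$.

At step $j$, draw an index $i\sim w$. For each $k$, Lemma C.2 gives a bijection $\sigma_k:A^j_i\to A^j_k$ that fixes $A^j_i\cap A^j_k$ and for which
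$$\{b_1,\dots,b_{j-1},b\}\cup\big(A^j_k\setminus\{\sigma_k(b)\}\big)$$
is a base for every $b\in A^j_i$. Draw $b_j$ uniformly from $A^j_i$, and set $A^{j+1}_k=A^j_k\setminus\{\sigma_k(b_j)\}$ for all $k$.

This step preserves the invariant, gives $b_j$ the law $q^j$, and only decreases $z^j$. Each set $A^j_k$ loses a uniformly random element. So the conditional mean of $z^{j+1}$ is $\frac{S-j}{S-j+1}z^j$. Thus $q^1,\dots,q^S$ is a martingale starting from $x/S$. ∎

## C Auxiliary lemmas

**Lemma C.1.** *In a directed graph with all self-loops and independence number at most $\alpha$, every $z\ge0$ satisfies $\sum_{b\to a}z_az_b\ge\|z\|_1^2/(2\alpha)$.*

By Motzkin and Straus (1965), the sum of $z_az_b$ over ordered pairs that are equal or adjacent in the underlying undirected graph is at least $\|z\|_1^2/\alpha$. The directed sum is at least half of that sum.

**Lemma C.2** (Brualdi, 1969). *For bases $A,A'$ of a matroid, there is a bijection $\sigma:A\setminus A'\to A'\setminus A$ such that $A'-\sigma(b)+b$ is a base for every $b\in A\setminus A'$.*

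**Lemma C.3** (Calinescu et al., 2007). *Let $p$ lie in the independence polytope of a matroid, and let $w\ge0$. Include each element $a$ in a set $V$ independently with probability $p_a$. Then the heaviest independent subset of $V$ has expected weight at least $(1-1/e)\langle w,p\rangle$.*

**Lemma C.4.** *Let $\bar x$ be the point of minimum Euclidean norm in the base polytope. Choose $\kappa$ with $\sum_a\min\{\bar x_a,\kappa\}=\beta$.*

*(a) For every nonincreasing $\varphi\ge0$ and every $f\in\mathcal P_S$, we have $\sum_af_a\varphi(\bar x_a)\le\sum_a\bar x_a\varphi(\bar x_a)$.*

*(b) We have $y_a=\min\{\bar x_a,\kappa\}\ge1/K$, and $\sum_af_a/\sqrt{y_a}\le\Phi_\beta$ for all $f\in\mathcal P_\beta$.*

*Proof.* By Fujishige (1980), every sublevel set $U=\{a:\bar x_a\le t\}$ satisfies $\bar x(U)=\mathrm{rank}(U)$. Hence $f(U)\le\bar x(U)$. The vector $(\varphi(\bar x_a))_a$ is a nonnegative combination of indicators of such sets, which proves (a).

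The lowest nonempty sublevel set has rank at least one, so $\bar x_a\ge1/K$ for all $a$. Also $\kappa\ge\beta/K$.

Put $y'_a=\min\{\bar x_a,\kappa\}$ and $\varphi(t)=(t^{-1/2}-\kappa^{-1/2})_+$. Then $1/\sqrt{y'_a}=\kappa^{-1/2}+\varphi(\bar x_a)$, and $y'_a=\bar x_a$ wherever $\varphi(\bar x_a)>0$. For $f\in\mathcal P_\beta$, part (a) gives
$$\sum_a\frac{f_a}{\sqrt{y'_a}}\le\frac\beta{\sqrt\kappa}+\sum_ay'_a\varphi(\bar x_a)=\sum_a\sqrt{y'_a}.$$
By Cauchy–Schwarz, $\sum_a\sqrt{f_a}\le\sum_a\sqrt{y'_a}$. So $y'$ is the maximizer $y$, which is unique by strict concavity. This proves (b). ∎

**Lemma C.5** (see Koolen et al., 2010). *If $\mathcal A_0$ contains $N\ge2$ disjoint decisions, then even with complete graphs the minimax regret is $\Omega(S\sqrt T)$ for all $T$, and $\Omega(S\sqrt{T\log N})$ for $T\ge\log N$.*

This is the usual lower bound for prediction with $N$ experts. In each round, all arms of each of the $N$ decisions share an independent fair bit as their reward, and the remaining arms have reward $1/2$. For $\mathcal A$, take $N=\lfloor K/S\rfloor$.
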